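\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ATE}{\mathrm{ATE}}
\newcommand{\AVG}{\mathrm{AVG}}
\newcommand{\ssum}{\textsc{Subset-Sum}}
\newcommand{\one}{\mathbf{1}}

\title{Hardness of Causal Cardinality Repairs via a Single Table}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to test a causal estimate is to count the records that must be deleted before it falls into a prescribed interval. Gabbay et al.\ showed that this problem is NP-complete, whether one deletes arbitrary tuples or a subpopulation described by a pattern, and whether the estimate is an average or an average treatment effect. Their proof composes two reductions.

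We prove all four statements with one reduction from \ssum, which builds one table and is verified in a few lines. A solution of \ssum\ gives the most restricted kind of repair, and the least restricted kind gives a solution back. The table has no confounders. The tolerance is strictly positive, as the problem definition requires, whereas the earlier reduction sets it to zero.
\end{abstract}

\section{Introduction}

An estimated treatment effect deserves less trust if a handful of records can move it far. Gabbay et al.~\cite{gabbay} turn this concern into a database repair problem, called \emph{cardinality repair for causal effect targeting} (CaRET): delete as few tuples as possible so that the average treatment effect (ATE) lands in a target interval. In a second version, the deleted tuples must be exactly those that match a conjunction of equalities. They show that both versions are NP-complete, for the ATE and for the plain average (AVG). To do so, they reduce \ssum\ to tuple deletion and then tuple deletion to pattern deletion. \textbf{How much of this argument is needed?}

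We show that a single reduction suffices, and that the two deletion models never have to be reduced to each other. The following example displays the whole construction.

\begin{example}\label{ex:table}
\textbf{One table for four problems.} To ask whether a subset of $\{2,3,7\}$ sums to $9$, list the outcomes $2,3,7$ together with $0$ and $-9$. Column $A_y$ records whether the outcome differs from $y$, and the treatment $T$ records whether it differs from $0$.
\[
\begin{array}{r|c|ccccc}
O & T & A_{0} & A_{-9} & A_{2} & A_{3} & A_{7}\\ \hline
0  & 0 & 0&1&1&1&1\\
-9 & 1 & 1&0&1&1&1\\
2  & 1 & 1&1&0&1&1\\
3  & 1 & 1&1&1&0&1\\
7  & 1 & 1&1&1&1&0
\end{array}
\]
Here $\AVG=3/5$ and $\ATE=3/4$, and both numerators are the sum of the outcomes. Each predicate $A_y=1$ in a pattern protects one row from deletion. The solution $2+7=9$ thus gives the pattern $A_0{=}1\wedge A_{-9}{=}1\wedge A_2{=}1\wedge A_7{=}1$. It deletes only the row with outcome $3$, and both quantities become $0$.
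\end{example}

This note makes two contributions.

\noindent$\bullet$ \textbf{A one-step hardness proof (Sections~\ref{sec:problem}--\ref{sec:reduction}).} We prove the full theorem of~\cite{gabbay} from the NP-hardness of \ssum\ alone, with no auxiliary lemma. The complete argument is in Appendix~\ref{app:main}.

\noindent$\bullet$ \textbf{Limits on further simplification (Section~\ref{sec:reduction}).} The table uses large numbers and many columns. Two standard algorithms show that, without confounders, neither feature can be avoided unless $\mathrm{P}=\mathrm{NP}$.

\section{Related work}

\noindent\textbf{Repairs under aggregate constraints.} The closest work is~\cite{gabbay}, which contains the only earlier proof of the theorem that we know. We take two devices from it: a tuple whose outcome is the negated \ssum\ target, and a Boolean attribute for each tuple. What we add is their arrangement into one instance that serves every case. Agmon et al.~\cite{agmon} study deletions that restore a monotone trend among group aggregates. For averages, they prove hardness from \ssum\ and give a pseudo-polynomial dynamic program, which we reuse in Proposition~\ref{prop:limits}.

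\smallskip
\noindent\textbf{Averages and conjunctions.} Both devices are older than~\cite{gabbay}. Alviano, Faber and Gebser~\cite[Section~2.2]{alviano} adjoin the negated target to show that satisfying a constraint $\AVG=0$ is NP-hard. The Boolean vectors with a single zero, which form our attribute columns, are the usual example in learning theory of a set shattered by monotone conjunctions.

\smallskip
\noindent\textbf{Robustness auditing.} Broderick, Giordano and Meager~\cite{broderick} ask whether dropping a little data can overturn a conclusion. For regression on one binary treatment, Freund and Hopkins~\cite{freund} find the fewest deletions that flip the sign of the effect in nearly linear time. Their target is a half-line, while the hard instances below have a narrow interval as their target.

\section{Background on Causal Inference}\label{sec:background}

Let $D$ be a table with a binary treatment $T$ and a rational outcome $O$. We write $\AVG(D)$ for the mean of $O$ over $D$. When there are no confounders, the average treatment effect is
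\[
\ATE(D)=\AVG(\{t\in D: t[T]=1\})-\AVG(\{t\in D: t[T]=0\}).
\]
The two estimators used in~\cite{gabbay}, linear regression (with an intercept) and normalized inverse propensity weighting, both equal this difference in that case. The mean of an empty table is undefined, and an undefined value lies in no interval.

When confounders are present, the ATE is computed by an estimator that adjusts for them. As in~\cite{gabbay}, we take the estimator to be computable in polynomial time. This is used only for membership in NP.

\section{Problem Formulation}\label{sec:problem}

We state the two problems of~\cite{gabbay} in decision form. Fix $Q\in\{\AVG,\ATE\}$. An instance consists of a table $D$ with attributes $T,O,A_1,\dots,A_m$, a target $\tau$, a tolerance $\epsilon>0$ and a budget $b$, where $Q(D)\notin[\tau-\epsilon,\tau+\epsilon]$. Numbers are written in binary. A set $\Gamma\subseteq D$ is a \emph{repair} if
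\[
|\Gamma|\le b \qquad\text{and}\qquad Q(D\setminus\Gamma)\in[\tau-\epsilon,\tau+\epsilon].
\]

\paragraph{Tuple Removal.} In the first problem, any set of tuples may be deleted.

\begin{problem}[CaRET]\label{prob:tuple}
Decide whether a given instance has a repair.
\end{problem}

\paragraph{Pattern Removal.} A \emph{pattern} is a conjunction $\psi=\bigwedge_{i\in I}(A_i=a_i)$, where $I\subseteq\{1,\dots,m\}$ and the $a_i$ are constants. Let $\psi(D)$ be the set of tuples that match it.

\begin{problem}[CaRET with patterns]\label{prob:pattern}
Decide whether a given instance has a repair of the form $\psi(D)$.
\end{problem}

\begin{theorem}[{Gabbay et al.~\cite[Propositions 4.1--4.3]{gabbay}}]\label{thm:main}
For each $Q\in\{\AVG,\ATE\}$, Problems~\ref{prob:tuple} and~\ref{prob:pattern} are NP-complete. They remain so when there are no confounders.
\end{theorem}

\section{The Single-Table Reduction}\label{sec:reduction}

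\noindent\textbf{Overview.} We use one outside result, the NP-completeness of \ssum~\cite{karp}, in the form of~\cite[Theorem~34.15]{clrs}: given a finite set $S$ of positive integers and a positive integer $k$, decide whether some subset of $S$ sums to $k$. For the table illustrated in Example~\ref{ex:table}, we show that
\[
\text{a subset sums to }k
\;\Longrightarrow\;
\text{a pattern repair exists}
\;\Longrightarrow\;
\text{a repair exists}
\;\Longrightarrow\;
\text{a subset sums to }k.
\]
The middle implication holds by definition. The other two are proved for AVG and ATE at once, because on this table the two quantities have the same numerator.

\smallskip
\noindent\textbf{Comparison with the earlier proof.} The differences are listed below, with $n=|S|$. The second reduction of~\cite{gabbay} disappears, and its lemma on identifier augmentation shrinks to one sentence. We also need no control tuple for each number, and no argument about which control tuples are deleted. The choice $\epsilon=0$ in~\cite{gabbay} falls outside the problem as defined there. That gap is minor, and integrality closes it.

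\begin{center}
\begin{tabular}{lcc}
\toprule
 & Proof in~\cite{gabbay} & This proof\\
\midrule
Reductions, each verified in both directions & 2 & 1\\
Auxiliary lemmas & 1 & 0\\
Tuples & $2n+1$ & $n+2$\\
Tolerance & $0$ & $1/(n+3)$\\
Hardness for AVG & implicit & same instance\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{What cannot be removed.} The next proposition accounts for the two remaining features of the table. The proof of Theorem~\ref{thm:main} does not use it.

\begin{proposition}\label{prop:limits}
Consider instances of length $L$ without confounders.
\begin{enumerate}
\item If the outcomes are integers in $[-M,M]$, then Problem~\ref{prob:tuple} is solvable in time $\mathrm{poly}(L,M)$.
\item Problem~\ref{prob:pattern} is solvable in time $2^m\,\mathrm{poly}(L)$.
\end{enumerate}
\end{proposition}

Hence, unless $\mathrm{P}=\mathrm{NP}$, a reduction without confounders cannot manage with polynomially bounded integer outcomes for Problem~\ref{prob:tuple}, or with logarithmically many attributes for Problem~\ref{prob:pattern}.

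\section{Conclusion \& Future Work}

One table establishes the hardness of CaRET for both deletion models and both aggregates. The reduction needs an interval that is very narrow compared with the outcomes, so it says little about targets of modest precision. A natural next step is to determine how the complexity depends on this precision when confounders are present.

\appendix

\section{Proofs}

We write $\sigma(K)$ for the sum of a finite set $K$ of integers, and $\one[\cdot]$ for the indicator of a condition.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For membership in NP, guess the deleted set, or a pattern whose constants occur in $D$, and check that it gives a repair.

For hardness, let $(S,k)$ be an instance of \ssum. We may assume $\sigma(S)\ne k$, since otherwise we can add the unusable number $k+1$ to $S$. Let $n=|S|$ and $X=S\cup\{0,-k\}$. The table has no confounders, and it has one tuple $t_x$ for each $x\in X$:
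\[
t_x[O]=x,\qquad t_x[T]=\one[x\ne0],\qquad t_x[A_y]=\one[x\ne y]\quad(y\in X).
\]
Set $\tau=0$, $\epsilon=1/(n+3)$ and $b=n$. This takes polynomial time.

A deletion is within budget exactly when the set $K\subseteq X$ of surviving outcomes has $|K|\ge2$. The surviving table then has
\begin{equation}\label{eq:values}
\AVG=\frac{\sigma(K)}{|K|},\qquad \ATE=\frac{\sigma(K)}{|K|-1},
\end{equation}
where the ATE is defined if and only if $0\in K$. The numerator is an integer and the denominators are at most $n+2$. So either value, when defined, lies in $[-\epsilon,\epsilon]$ if and only if $\sigma(K)=0$. In particular, the full table is out of range.

($\Rightarrow$) Suppose $S'\subseteq S$ sums to $k$, and let $K=S'\cup\{0,-k\}$. The predicate $A_y=1$ fails on $t_y$ alone, so deleting the tuples that match $\bigwedge_{y\in K}(A_y=1)$ leaves exactly the outcomes in $K$. Since $|K|\ge2$, $0\in K$ and $\sigma(K)=0$, this solves both problems for both choices of $Q$.

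($\Leftarrow$) A repair in any of the four cases leaves a set $K$ with $|K|\ge2$ and $\sigma(K)=0$. Two or more distinct non-negative integers have a positive sum, so $-k\in K$. Hence $K\cap S$ sums to $k$.
\end{proof}

The proof in~\cite{gabbay} yields two further facts, and both carry over.

\begin{remark}
Problem~\ref{prob:tuple} ignores the columns $A_y$, and the tuples stay distinct without them. It is therefore hard already over the fixed schema $\{T,O\}$.
\end{remark}

\begin{remark}
The same columns can be appended to any table: for tuples $t$ and $u$, set $t[A_u]=\one[t\ne u]$. The pattern $\bigwedge_{u\notin\Gamma}(A_u=1)$ then deletes exactly $\Gamma$. Thus, as observed in~\cite{gabbay}, tuple removal reduces to pattern removal for every function $Q$ of the original columns.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:limits}}

\begin{proof}
Let $N=|D|$.

(1) Following~\cite[Section~4.2.2]{agmon}, compute the set $P$ of all pairs (size, outcome sum) attained by subsets of a given group of tuples. Start with $P=\{(0,0)\}$, and for each tuple $t$ of the group replace $P$ by $P\cup\bigl(P+(1,t[O])\bigr)$. At all times $|P|\le(N+1)(2NM+1)$. For AVG, the pair of the surviving table determines both the value and the number of deletions. For ATE, these are determined by the two pairs of the surviving treated and control groups. In either case, try all possibilities.

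(2) A repair is nonempty, because $Q(D)$ is out of range. A pattern that matches some tuple is determined by that tuple and by the set of attributes it mentions. So it suffices to test $N2^m$ patterns.
\end{proof}

\end{document}
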